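\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{C}}
\DeclareMathOperator{\osc}{osc}

\title{Green-Light Schedules with a Convergence Rate\\ Independent of the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the Red Light Green Light (RLGL) algorithm for stationary distributions can converge under its best schedule. With step size $1/3$, every irreducible chain has an initial vector and a schedule that gain one bit of accuracy per $648$ updates of each state, whatever the spectral gap. If some state has two-way transitions with three others, the same rate is reached from every initial vector after a transient. For bounded degrees and almost every initial vector, this rate is optimal up to a constant. We prove an analogue for full steps on a class of reversible chains, and deduce that one fixed periodic order gives Gauss--Seidel for the random walk on a square grid the same order of asymptotic rate as optimal over-relaxation. The schedules are built using the solution, so they describe the limits of RLGL and are not practical solvers.
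\end{abstract}

\tableofcontents

\section{Introduction}

Many questions about queues, reaction networks and the ranking of web pages reduce to solving $\pi=\pi P$ for a large stochastic matrix $P$ on $n$ states. The RLGL algorithm of Avrachenkov, Brown and Litvak \cite{RLGL} does this by local corrections. It keeps a row vector $x$ and its residual $r=x(P-I)$, called the \emph{cash}. A state $i$ that receives a green light performs the \emph{transaction}
\begin{equation}\label{eq:update}
x_i\leftarrow x_i+\omega r_i,
\end{equation}
and the estimate of $\pi$ is $\hat\pi=x/\|x\|_1$. The original algorithm has step size $\omega=1$. A smaller step amounts to running it on the lazy chain $(1-\omega)I+\omega P$. We call $n$ transactions a \emph{sweep}.

The order of the green lights is free, and the main question about the method is how much this freedom is worth. It is posed in \cite{RLGL} as a problem of optimal control, with $P$ and the cash fully known, and is studied there for mean-field models with two and three blocks. Avrachenkov, Gregoris and Litvak \cite{AGL} describe it as the crux of the method and approach it through greedy rules. They show that on reversible chains RLGL is coordinate descent on the Dirichlet energy. Their Gauss--Southwell--Dirichlet (GSD) rule then needs $O(1/\mu)$ sweeps per bit, where $\mu$ is the Poincar\'e constant. They also prove exponential convergence for chains that are close to reversible.

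A factor such as $1/\mu$ appears in all general guarantees that we know for single-coordinate relaxation. This includes those for greedy and random selection \cite{Nutini,FS} and for reorderings of a sweep \cite{Young,Varga,OZ}. The usual explanation is that local averaging cannot remove a smooth error quickly. The usual remedy is to change the update, by over-relaxation, Krylov acceleration or a coarse-grid correction.

We show that changing the order is enough. The idea is to withhold the green light whenever it would destroy the sign pattern of the error. An error that keeps changing sign over short distances never becomes smooth, and so it keeps decaying quickly. The harder step is to create such a pattern from an error that is already smooth, since the only available operation is averaging.

\paragraph{Contributions.}
We call a state a \emph{junction} if it has two-way transitions with three other states. If all transitions are two-way, a junction exists unless the graph is a path or a cycle.

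\begin{enumerate}
\item \textbf{A rate independent of the chain.}
Let $\omega=1/3$. Every irreducible chain, reversible or not, has an initial vector from which $O(\log(1/(\varepsilon\pi_{\min})))$ sweeps give relative error $\varepsilon$, with an absolute constant (Theorem~\ref{thm:start}). If there is a junction, $648$ sweeps per bit suffice from every initial vector, after a transient that depends on $P$ (Theorem~\ref{thm:main}). Attaching eight auxiliary states to an arbitrary irreducible chain removes the need for a junction. The transient is then polynomial in $n$, a hitting time and the logarithm of the smallest transition probability of the time reversal (Theorem~\ref{thm:aux}).

\item \textbf{Full steps on reversible chains.}
Let $\omega=1$, and let $P$ be reversible with a nondegenerate junction. After a transient, GSD with a simple veto needs a number of sweeps per bit that depends only on the smallest transition probability (Theorem~\ref{thm:main}).

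\item \textbf{Periodic schedules.}
Under the assumptions of Theorem~\ref{thm:main} or~\ref{thm:aux}, a fixed periodic order, the same for all initial vectors, removes the $k$ slowest modes at a price of $O(k)$ sweeps per bit (Theorem~\ref{thm:periodic}). For the random walk on the $m\times m$ grid, this lowers the asymptotic cost of Gauss--Seidel from order $m^2$ to $O(m)$ sweeps per bit.

\item \textbf{Lower bounds.}
For fixed $\omega<1$ and bounded degrees, almost every initial vector requires $\Omega(1)$ sweeps per bit (Theorem~\ref{thm:lower}). Neither the junction nor the transient can be omitted from Theorem~\ref{thm:main}(a) (Proposition~\ref{prop:necessary}).
\end{enumerate}

These results concern the value of the scheduling problem. Our schedules are constructed with knowledge of $\pi$, so they do not compete with fast solvers such as \cite{Cohen}. In the language of switched systems, we bound the stabilizability radius \cite{JM} and the joint spectral subradius of the RLGL updates. We have not tried to optimize constants.

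\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} rewrites RLGL as an averaging process. Section~\ref{sec:pattern} proves fast convergence once the error has a suitable sign pattern, and Section~\ref{sec:steer} shows how to reach that pattern. Periodic schedules are treated in Section~\ref{sec:periodic} and lower bounds in Section~\ref{sec:lower}. One technical proof is in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}

Throughout, $P$ is irreducible on $V=[n]$, with $n\ge2$ and $P_{ii}=0$ for all $i$. Self-loops can be removed beforehand by renormalizing the rows, which multiplies $\pi_i$ by a factor proportional to $1-P_{ii}$. The time reversal is $P^*_{ik}=\pi_kP_{ki}/\pi_i$. Paths and distances refer to the directed graph of $P$. Functions on $V$ are column vectors, $e_i$ is the indicator of $i$, and $\osc f=\max f-\min f$.

\subsection{RLGL as an averaging process}

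Put $f_i=x_i/\pi_i$. The transaction \eqref{eq:update} becomes
\begin{equation}\label{eq:avg}
f_i\leftarrow (Mf)_i,\qquad M=(1-\omega)I+\omega P^*,
\end{equation}
which we call \emph{updating $i$}. A \emph{word} is a finite sequence of updates, and we write $Wf$ for the result of the word $W$. Words act by stochastic matrices. They commute with adding constants, they do not increase $\osc f$ or $\|f\|_\infty$, and they do not decrease $\min f$. For nonzero $x\ge0$,
\begin{equation}\label{eq:relerr}
\max_i\Bigl|\frac{\hat\pi_i}{\pi_i}-1\Bigr|\le\frac{\osc f}{\sum_i\pi_if_i}.
\end{equation}
For a positive initial vector the denominator stays above the initial minimum of $f$. We therefore measure progress by the oscillation.

\begin{defn}[Optimal cost]
For an integer $j\ge1$, let $\tau(f,j)$ be the smallest length of a word $W$ with $\osc(Wf)\le2^{-j}\osc f$.
\end{defn}

To \emph{relax} a set $U\subsetneq V$ means to update its states cyclically, keeping all other states fixed. We recall a standard fact.

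\begin{lemma}\label{lem:relax}
Relaxing $U$ converges to the function $h$ with $h=f$ outside $U$ and $h=Mh$ on $U$. After $k$ cycles the distance to $h$ in $\|\cdot\|_\infty$ is at most $\|M_{UU}^k\1\|_\infty\osc f$.
\end{lemma}

\begin{proof}
We have $|f-h|\le(\osc f)\1_U$. Updates in $U$ fix $h$ and preserve order, so it suffices to follow $y=\1_U$. The inequality $y\ge My$ on $U$ holds initially and is preserved by each update. Hence $y$ decreases, and one cycle turns it into a function that is at most $M_{UU}y$. Finally, $M_{UU}^k\to0$ by irreducibility.
\end{proof}

\section{Schedules That Preserve a Sign Pattern}\label{sec:pattern}

A \emph{pattern} is a map $\sigma:N\to\{+1,-1\}$ that takes both values. The states of $N\subseteq V$ are called \emph{guards}. We say that $f$ \emph{follows $\sigma$ at level $c$} if $\sigma_i(f_i-c)\ge0$ for all guards, and that it does so \emph{strictly} if all these inequalities are strict. In either case $\|f-c\|_\infty\le\osc f$.

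\subsection{Damped steps on general chains}

Here $\omega=1/3$ and $N=V$. Let $H(\sigma)$ be the maximum over $i$ of the expected time for the chain $P^*$, started at $i$, to reach a state of sign $-\sigma_i$. This quantity takes the place of the relaxation time.

\begin{prop}\label{prop:damped}
Suppose that $f$ follows $\sigma$ at level $c$ and $\|f-c\|_\infty\le D$. There is a word, using each state at most $12H(\sigma)$ times, after which $f$ still follows $\sigma$ at level $c$ and $\|f-c\|_\infty\le D/2$.
\end{prop}

\begin{proof}
Assume $D>0$, and write $H=H(\sigma)$ and $u_i=\sigma_i(f_i-c)$. Split $P^*=S+O$, where $S$ contains the transitions between equal signs and $O$ those between opposite signs. Updating $i$ replaces $u_i$ by
\[
u_i'=\tfrac13\bigl(2u_i+(Su)_i-(Ou)_i\bigr).
\]
Give a green light to any state with $0\le u_i'\le u_i-D/(12H)$, for as long as there is one. This keeps $u\ge0$, and each state is used at most $12H$ times.

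When the procedure stops, let $D'=\max u$. If $u_i\ge D'/2$, then $u_i'\ge0$. Since $i$ gets no green light, $u_i'>u_i-D/(12H)$, and therefore $u_i<(Su)_i+D/(4H)$. It follows that $v=(u-D'/2)^+$ satisfies $v\le Sv+D/(4H)$ at every state. Iterating,
\[
v\le\frac{D}{4H}\sum_{k\ge0}S^k\1\le\frac D4 .
\]
As $\max v=D'/2$, we obtain $D'\le D/2$.
\end{proof}

Every chain has a pattern with bounded $H$. The first paragraph of the next proof is the known argument for majority colourings of digraphs; see \cite{ABG} and \cite[Lemma~9]{GKP}.

\begin{lemma}\label{lem:colour}
For any states $a\ne b$ there is a pattern on $V$ with $\sigma_a=+1$ and $\sigma_b=-1$ such that, from every state, the chain $P^*$ sees both signs within three steps with probability at least $1/18$. In particular, $H(\sigma)\le54$.
\end{lemma}

\begin{proof}
Among colourings $\chi:V\to\{+1,-1,0\}$ with $\chi_a=+1$ and $\chi_b=-1$, choose one that minimizes the sum of $\pi_iP^*_{ik}$ over ordered pairs of equal colour. Call the states other than $a,b$ free. The pairs containing a state $i$ have total weight $2\pi_i$. If $i$ is free, minimality shows that those of equal colour have weight at most $2\pi_i/3$. So from a free state the colour changes in one step with probability at least $1/3$.

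Put $\sigma_i=\chi_i$ when $\chi_i\neq0$. A state of colour $0$ moves to one of the two other colours with probability at least $1/6$; give it the opposite sign. From a free state of nonzero colour, the chain moves with probability at least $1/3$ to the opposite colour or to colour $0$. Thus from every free state it sees both signs within two steps with probability at least $1/18$. From $a$, the first step leads to $b$ or to a free state, and similarly from $b$.
\end{proof}

RLGL leaves the initial vector to the user, so we may start inside the pattern.

\begin{theo}\label{thm:start}
Let $\omega=1/3$. For every irreducible $P$ there are an initial vector $x\in\{0,1\}^n$ and a schedule which, for each $\varepsilon\in(0,1)$, achieves $\max_i|\hat\pi_i/\pi_i-1|\le\varepsilon$ after at most
\[
648\left\lceil\log_2\frac{3}{\varepsilon\pi_{\min}}\right\rceil
\]
transactions per state.
\end{theo}

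\begin{proof}
Take $\sigma$ from Lemma~\ref{lem:colour} and let $x$ be the indicator of $\{\sigma=+1\}$. Then $f$ follows $\sigma$ at level $1$, and $\|f-1\|_\infty\le1/\pi_{\min}$. Apply Proposition~\ref{prop:damped} repeatedly. Once $\|f-1\|_\infty\le\varepsilon/3$, the claim follows from \eqref{eq:relerr}.
\end{proof}

The bound is per state, so it also bounds the normalized cost of \cite{AGL}, in which a transaction is weighted by its out-degree.

\subsection{Full steps on reversible chains}

Now let $\omega=1$, and let $P$ be reversible with all positive entries at least $p$. We use the inner product and norm of $L^2(\pi)$, and put $L=I-P$ and $\En(f)=\langle f,Lf\rangle$. This is twice the Dirichlet energy of \cite{AGL}. Updating $i$ lowers $\En$ by $\pi_i(Lf)_i^2=r_i^2/\pi_i$, and the GSD rule maximizes this quantity.

Given a pattern and a level $c$, call a guard $i$ \emph{vetoed} if $\sigma_i((Pf)_i-c)<0$. \emph{GSD with veto} maximizes $r_i^2/\pi_i$ over the states that are not vetoed.

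Put $\lambda=p^{25}/25$. If $v$ vanishes on a set that is within distance $25$ of every state, then
\begin{equation}\label{eq:dirichlet}
\En(v)\ge\lambda\|v\|^2 .
\end{equation}
Indeed, the chain killed on that set survives $25$ steps with probability at most $1-p^{25}$. Its kernel is self-adjoint and thus has norm at most $(1-p^{25})^{1/25}\le1-\lambda$.

\begin{prop}\label{prop:veto}
Suppose that the guards are at pairwise distance at least $3$, and that every state is within distance $25$ of a guard of each sign. If $f$ follows $\sigma$ at level $c$, then each step of GSD with veto preserves this property and multiplies $\En(f)$ by at most $1-p^{27}/(6400\,n)$.
\end{prop}

\begin{proof}
The veto preserves the pattern by definition. Let $y=f-c$ and $g=Ly$. The positive part $y^+$ vanishes on the negative guards, and $y^-$ on the positive guards. By \eqref{eq:dirichlet},
\begin{equation}\label{eq:nodal}
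\En(y)\ge\En(y^+)+\En(y^-)\ge\lambda\|y\|^2 .
\end{equation}

Let $B$ be the vetoed set. Write $b=y\1_B$, $u=y-b$ and $\gamma=\|g\1_{V\setminus B}\|$. No two guards are adjacent, so $Pb=0$ on $B$ and $\En(b)=\|b\|^2$. Moreover, $\langle u,Pb\rangle=\langle Py,b\rangle\le0$, since $y_i(Py)_i\le0$ on $B$. Hence
\[
\En(u)=\langle u,g\rangle+\langle u,Pb\rangle\le\gamma\|y\|.
\]
The guards have disjoint neighbourhoods, so
\[
\|Pb\|^2=\sum_{i\in B}\pi_ib_i^2\sum_kP_{ik}P_{ki}\ge p\|b\|^2 .
\]
Outside $B$ we have $Pb=Lu-g$. Using $\|Lu\|^2\le2\En(u)$ and $\gamma\le2\|y\|$, we get $\|Pb\|\le2\sqrt{2\gamma\|y\|}$. Therefore
\[
\sqrt{\En(y)}\le\sqrt{\En(u)}+\|b\|\le4\sqrt{\gamma\|y\|/p}.
\]
Together with \eqref{eq:nodal}, this gives $\gamma^2\ge p^2\lambda\,\En(y)/256$. The selected update lowers the energy by at least $\gamma^2/n$.
\end{proof}

\section{Extension to Arbitrary Initial Vectors}\label{sec:steer}

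\subsection{Chains with a junction}

\begin{defn}[Junction]
A state $w$ is a \emph{junction} if there is a set $J=\{a_1,a_2,a_3\}$ of three states with $P_{wa}>0$ and $P_{aw}>0$ for all $a\in J$. It is \emph{nondegenerate} if $J$ can be chosen so that its states are pairwise non-adjacent and have pairwise different rows in $P$.
\end{defn}

For example, every interior vertex of a square grid is a nondegenerate junction for the simple random walk.

\begin{theo}\label{thm:main}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\omega=1/3$, the chain has a junction, and $C=648$.
\item[(b)] $\omega=1$, the chain is reversible with a nondegenerate junction, its positive transition probabilities are at least $p$, and $C=10^4p^{-27}$.
\end{enumerate}
Then there is a finite $T_0=T_0(P)$ such that
\begin{equation}\label{eq:main}
\tau(f,j)\le T_0+Cnj\qquad\text{for all }f\in\R^n\text{ and }j\ge1 .
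\end{equation}
\end{theo}

The proof occupies the rest of this subsection and the next. We first fix the patterns. In case (a), take the pattern of Lemma~\ref{lem:colour} with $\sigma_{a_1}=+1$ and $\sigma_{a_2}=-1$.

In case (b), assume for now that some state is at distance $12$ from $w$. Choose a maximal set containing $w$ whose states are at pairwise distance at least $3$. Let $N$ be this set with $w$ removed, and put
\[
\sigma_i=(-1)^{\lfloor \operatorname{dist}(w,i)/5\rfloor}.
\]
By maximality, a state at distance $5k+2$ from $w$, with $k\ge1$, is within distance $2$ of a guard of sign $(-1)^k$. From a state at distance at least $12$, a shortest path towards $w$ meets such states for two consecutive $k\ge1$ within $9$ steps. From any other state we can walk to $w$ and then out to distances $7$ and $12$, in at most $23$ steps. So the assumptions of Proposition~\ref{prop:veto} hold. Note that no guard belongs to $J$ or is adjacent to it.

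\subsection{Creating the pattern}

We keep a positive value at one state of $J$ and a negative value at another. Their influences meet at $w$ and travel on together. By tuning their ratio, we give a distant guard a very small value of either sign, and then stop updating it. Because this value is so small, it does not disturb the work on the remaining guards.

For $Z\subseteq V$, let $\Cl_Z(f)$ be the closure of
\[
\{sWf:\ s>0,\ W\text{ a word that avoids }Z\}.
\]
If $g\in\Cl_Z(f)$, then $\Cl_Z(g)\subseteq\Cl_Z(f)$.

Let $a\ne b$ be in $J$, let $Z\subseteq N\setminus\{w,a,b\}$, and put $U=V\setminus(Z\cup\{a,b\})$. Let $h^a$ be the function that equals $1$ at $a$, vanishes on $Z\cup\{b\}$ and satisfies $h^a=Mh^a$ on $U$. Define $h^b$ in the same way, and set
\[
F(A,B)=Ah^a-Bh^b .
\]
Both $h^a$ and $h^b$ are positive at every state that can be reached from $w$ by a path in $U$.

\begin{lemma}[Tuning]\label{lem:tuning}
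In either case of Theorem~\ref{thm:main}, suppose that $f=0$ on $Z$ and $f_a>0>f_b$. Then $F(A,B)\in\Cl_Z(f)$ for all $A,B>0$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{prop}\label{prop:steer}
For every nonconstant $f$ there is a word $W$ such that $Wf$ strictly follows $\sigma$ at some level.
\end{prop}

\begin{proof}
\emph{Step 1: obtaining two different values.} Call a state inert if no word applied to $f$ changes its value. If $i$ is inert, then $(Mg)_i=f_i$ for every $g=Wf$. Every $k$ with $M_{ik}>0$ must then be inert too, since an update that changes $g_k$ also changes $(Mg)_i$. By irreducibility, one inert state would force $Mf=f$, and $f$ would be constant.

So at some point an update changes the value at $a_1$. Just before or just after it, the values at $a_1$ and $a_2$ differ. Subtracting a constant, we may assume that they have opposite signs. We will reach the pattern at level $0$.

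\emph{Step 2: the induction hypothesis.} List the guards other than $a_1,a_2$ as $z_1,\dots,z_R$, in order of nonincreasing distance from $w$. In case (a), end the list with $a_3,w$. Put $Z_k=\{z_1,\dots,z_k\}$. Let $\mathcal O_k$ be the set of functions that some word avoiding $Z_k$ turns into a function $g$ with
\[
g_{a_1}>0>g_{a_2}\qquad\text{and}\qquad\sigma_zg_z>0\quad\text{for }z=z_{k+1},\dots,z_R .
\]
This set is open and invariant under positive scaling. Consequently, if $\Cl_{Z_k}(f)$ meets $\mathcal O_k$, then $f\in\mathcal O_k$.

Call $f$ \emph{$k$-ready} if $f=0$ on $Z_k$ and $f_a>0>f_b$ for some $a,b\in J$, where we require $(a,b)=(a_1,a_2)$ if $a_3\in Z_k$. We prove by downward induction on $k$ that every $k$-ready function lies in $\mathcal O_k$. The case $k=0$, together with Step 1, gives the proposition.

\emph{Step 3: changing the pair.} Suppose $a_3\notin Z_k$, so that also $w\notin Z_k$. Let $a'$ be the state of $J$ other than $a,b$. Both $h^a$ and $h^b$ are positive at $a'$, so $F(A,B)$ can have either sign there. By Lemma~\ref{lem:tuning}, we can pass within $\Cl_{Z_k}(f)$ from the pair $(a,b)$ to $(a',b)$ or to $(a,a')$. Repeating this gives any ordered pair from $J$. In particular, the claim holds for $k=R$.

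\emph{Step 4: setting one guard.} Let $f$ be $k$-ready with $k<R$, and let $z=z_{k+1}$. A shortest path from $w$ to $z$ avoids $Z_k$, by the ordering of the guards. It contains at most one state of $J$, since all of them are at distance $1$ from $w$. By Step 3 we may assume that $a,b$ are off this path, and that $(a,b)=(a_1,a_2)$ if $z\in\{a_3,w\}$.

Then $h^a_z,h^b_z>0$, and $F(h^b_z,h^a_z)$ vanishes at $z$. It is $(k+1)$-ready, so it lies in the open set $\mathcal O_{k+1}$. A small change of its first argument gives a function $g\in\mathcal O_{k+1}$ with $\sigma_zg_z>0$. The word that witnesses $g\in\mathcal O_{k+1}$ does not update $z$, so $g\in\mathcal O_k$. By Lemma~\ref{lem:tuning}, $g\in\Cl_{Z_k}(f)$, and hence $f\in\mathcal O_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may restrict $f$ to the compact set $\{\min f=0,\ \max f=1\}$. Each word in Proposition~\ref{prop:steer} works for an open set of functions, so finitely many words suffice. The pattern is therefore reached within a number of updates that depends only on $P$.

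In case (a), apply Proposition~\ref{prop:damped} a total of $j+1$ times. In case (b), apply Proposition~\ref{prop:veto}. Every $Cn$ updates divide $\sqrt{\En}$ by at least $2$, up to rounding. Both $\sqrt{\En}$ and $\osc$ are norms on $\R^n$ modulo constants, so passing between them costs a number of updates that depends only on $P$.

It remains to treat case (b) when all states are within distance $11$ of $w$. Then \eqref{eq:dirichlet} applies to $y=f-f_w$. Since $\En(f)\le\|Lf\|\,\|y\|$, we get $\|Lf\|^2\ge\lambda\En(f)$ for every $f$. Plain GSD thus multiplies the energy by at most $1-\lambda/n$ per step, which suffices.
\end{proof}

\subsection{All chains, with an explicit transient}

The preceding proof gives no useful bound on $T_0$. We obtain one, and remove the need for a junction, by adding a few states that serve as memory.

Choose any state $w$, halve its transition probabilities, and attach four directed triangles
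\[
w\to\ell_k\to s_k\to w,\qquad k=1,\dots,4,
\]
each entered with probability $1/8$. The new stationary distribution is proportional to $\pi_i$ at the original states $i\neq w$, to $2\pi_w$ at $w$, and to $\pi_w/4$ at each new state. So the new problem is equivalent to the original one.

\begin{theo}\label{thm:aux}
Let $\omega=1/3$, and let $n$ and $M$ refer to the enlargement of an arbitrary irreducible chain. Let $q$ be the smallest positive entry of $M$, and $t$ the largest expected hitting time of $w$ under $M$. Then \eqref{eq:main} holds with
\[
C=8640,\qquad T_0=O\bigl(n^3\,t\log(1/q)\bigr),
\]
where the implied constant is absolute.
\end{theo}

\begin{proof}
Every update keeps $2/3$ of the old value. An update of $\ell_k$ adds $f_w/3$, and an update of $s_k$ adds $f_{\ell_k}/3$. An update of $w$ gives weight $1/24$ to each $f_{s_k}$. Assume $\osc f=1$, and note that $t\le nq^{-n}$.

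\emph{Step 1: separating $w$ and $s_1$.} Summing increments along the chain until it hits $w$ gives $|f_i-f_w|\le t\|Mf-f\|_\infty$. So the update of some state $i$ changes its value by at least $1/(2t)$. Take a shortest path from $i$ to $\{w,s_1\}$, and update its states in order, either including or omitting $i$. The two results agree at one of $w,s_1$ and differ by at least $q^n/(2t)$ at the other. For one of them,
\[
d:=|f_{s_1}-f_w|\ge q^n/(4t).
\]
Replacing $f$ by $-f$ if necessary, assume $f_{s_1}>f_w$.

\emph{Step 2: storing both signs.} We first describe this step with exact limits of relaxations. Relax all states except $w,s_1$, and update $w$. Subtract the new value of $f_w$ from $f$, and relax all states except $w,s_1,s_2$. The result is
\[
\tfrac{23}{24}\,d\,e_{s_1}-\tfrac1{24}\,d\,e_{s_2}.
\]
Update $w$ and then $\ell_3$. Relax $\{s_1\}$, relax $\{w\}$, and update $\ell_4$. Finally relax $\{s_2\}$ and then $\{w\}$. We arrive at $Ae_{\ell_3}-Be_{\ell_4}$, with $A=22d/1728$ and $B=d/576$.

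Updates do not increase distances in $\|\cdot\|_\infty$. By Lemma~\ref{lem:relax} and Markov's inequality, truncating the six relaxations brings us within $\eta_0$ of this function in $O(nt\log(1/\eta_0))$ updates.

\emph{Step 3: setting the signs.} Take the pattern of Lemma~\ref{lem:colour} for the original chain. Treat the original states $z$ in order of nonincreasing distance from $w$. Suppose that $f$ is within $\eta$ of $g=Ae_{\ell_i}-Be_{\ell_k}$, where $i\ne k$ and
\begin{equation}\label{eq:xi}
\xi:=2\eta q^{-n}\le\min(A,B)/72 .
\end{equation}
Let $\sigma_z=+1$; the other case is symmetric. We describe a word by its action on $g$.

Choose $l\notin\{i,k\}$ and update $s_i,w,\ell_l$, which take the values $A/3$, $A/72$ and $A/216$. Then repeat the cycle $\ell_i,s_i,w$. These three values stay nonnegative and, by Lemma~\ref{lem:relax}, decay geometrically at an absolute rate. At the start and after each cycle, all three are at most $72g_w$. A cycle leaves at least $2/3$ of $g_w$. We can therefore stop with $\xi\le g_w\le3\xi/2$.

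Now update, in order, the states after $w$ on a shortest path to $z$. They take values in $[0,3\xi/2]$, and $g_z\ge q^n\xi=2\eta$. The same word applied to $f$ thus makes $f_z>0$. It updates no state treated earlier, and leaves $f$ within
\[
\eta+108\xi\le217\,\eta q^{-n}
\]
of $(A/216)e_{\ell_l}-Be_{\ell_k}$.

Choose $\eta_0=d\,(q^n/K)^n$ with a sufficiently large absolute constant $K$. Then \eqref{eq:xi} holds for every $z$, and $\log(1/\eta_0)=O(n^2\log(1/q))$. Each $z$ costs $O(n+\log(1/\eta_0))$ updates, so Steps 1--3 fit within the stated bound on $T_0$.

\emph{Step 4: the fast phase.} Extend $\sigma$ to the eight new states so that $f$ follows it at level $0$. The reversed chain reaches an original state within two steps, and each original transition keeps at least half of its probability. By Lemma~\ref{lem:colour}, it sees both signs within five steps with probability at least $1/144$. Hence $H(\sigma)\le720$, and Proposition~\ref{prop:damped} completes the proof.
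\end{proof}

\section{Periodic Schedules}\label{sec:periodic}

So far the schedule has depended on the initial vector. We now remove this dependence. We say that a word $W$ of length $T$ \emph{costs at most $R$ sweeps per bit} if
\[
\osc(Wf)\le2^{-T/(nR)}\osc f\qquad\text{for all }f .
\]
Repeating $W$ gives a periodic schedule that never inspects the cash in order to choose a state.

For the qualitative question of reaching consensus, it is known that schedules depending on the initial vector are no more powerful than fixed ones \cite{CHJ}. The next theorem is a quantitative counterpart.

\begin{theo}\label{thm:periodic}
Suppose that \eqref{eq:main} holds with $C\ge1$, as in Theorems~\ref{thm:main} and~\ref{thm:aux}.
\begin{enumerate}
\item[(a)] Some word of length $O(C(nT_0+n^2\log n))$ costs at most $2(C+1)n$ sweeps per bit.
\item[(b)] Let $G$ be the matrix of a word of length $n$, acting on $\R^n$ modulo constants. Let $\theta\in(0,1)$, and let $k$ be the number of eigenvalues of $G$ of modulus at least $\theta$, counted with multiplicity. Then some word costs at most
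\[
Ck+\frac1{\log_2(1/\theta)}+1
\]
sweeps per bit.
\end{enumerate}
\end{theo}

\begin{proof}
Given functions $y_1,\dots,y_k$, apply a word that reduces the oscillation of $y_1$ by $2^{-j}$, then one that does the same for the current image of $y_2$, and so on. Later words cannot undo earlier gains. So one word of length at most $k(T_0+Cnj)$ reduces all $k$ oscillations by $2^{-j}$.

(a) Apply this to $e_1,\dots,e_{n-1}$. Since $f=f_n\1+\sum_{i<n}(f_i-f_n)e_i$, the word reduces every oscillation by the factor $n2^{-j}$. For $j=\lceil T_0/n\rceil+2\lceil\log_2n\rceil$, this factor is at most $2^{-j/2}$ and the length is at most $(C+1)n^2j$.

(b) Split the quotient space into real $G$-invariant subspaces $Y\oplus Y'$, where $\dim Y=k$ and $G$ has spectral radius less than $\theta$ on $Y'$. Apply $G$ a total of $\lceil j/\log_2(1/\theta)\rceil$ times. Then apply the construction above to the images of a fixed basis of $Y$. The resulting word reduces every oscillation by a factor $K2^{-j}$, with $K$ independent of $j$. Its length is at most
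\[
n\lceil j/\log_2(1/\theta)\rceil+k(T_0+Cnj).
\]
The claim follows for large $j$.
\end{proof}

Thus the cost can be governed by the number of slow modes, no matter how slow they are. On the grid this gives a quadratic gain.

\begin{corollary}
For the simple random walk on the $m\times m$ grid, $m\ge3$, with $\omega=1$, some periodic schedule costs $O(m)$ sweeps per bit.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(b) applies with $p=1/4$. Let $G$ be the red--black sweep. Its nonzero eigenvalues are the squares of the positive eigenvalues of $P$. By the min--max principle, the ordered eigenvalues of $I-P$ are at least a quarter of those of the combinatorial Laplacian. These quarters are
\[
\sin^2\frac{\pi a}{2m}+\sin^2\frac{\pi b}{2m}\ge\frac{a^2+b^2}{m^2},\qquad0\le a,b<m .
\]
So at most $4m$ eigenvalues of $P$ are at least $1-1/m$. Apply Theorem~\ref{thm:periodic}(b) with $\theta=(1-1/m)^2$.
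\end{proof}

The red--black sweep by itself costs order $m^2$ sweeps per bit, and with optimal over-relaxation it costs order $m$ \cite{Young}. For a consistent system $x(I-P)=b$, the error obeys the same recursion. The same periodic order therefore works for every right-hand side of the discrete Poisson equation with Neumann boundary conditions. We do not bound its period.

\section{Lower Bounds}\label{sec:lower}

The next result uses the volume argument of Dettmann, Jungers and Mason \cite[Theorem~2]{DJM}. We combine it with the normal form for partially commuting words \cite{CF}, which avoids losing a factor $\log n$.

\begin{theo}\label{thm:lower}
Let $0<\omega<1$, and suppose that each state is adjacent, in either direction, to at most $\Delta$ others. For Lebesgue-almost every $f$,
\[
\liminf_{j\to\infty}\frac{\tau(f,j)}j\ge\frac{n-1}{\log_2\Lambda},\qquad\Lambda=\frac{\mathrm e(\Delta+1)}{1-\omega}.
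\]
\end{theo}

\begin{proof}
Updates at distinct non-adjacent states commute. Arrange a word of length $T$ in layers, placing each letter in the layer after the last one that holds an earlier equal or adjacent letter. The layers determine the matrix of the word. Each letter outside the first layer has an equal or adjacent letter in the previous layer; choose one as its parent.

The layers can be encoded by $n$ bits for the first layer, followed by $\Delta+1$ bits per letter marking its children. Among the latter $(\Delta+1)T$ bits at most $T$ are ones. So words of length $T$ give at most $2^n(\mathrm e(\Delta+1))^T$ matrices.

On $\R^n$ modulo constants, each update has determinant $1-\omega$. Hence the proportion, by volume, of the ball $\{\osc f\le1\}$ on which $\tau(f,j)\le\rho j$ is at most
\[
(\rho j+1)\,2^n\Lambda^{\rho j}\,2^{-j(n-1)} .
\]
This is summable in $j$ when $\rho\log_2\Lambda<n-1$. The Borel--Cantelli lemma and scaling finish the proof.
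\end{proof}

Theorems~\ref{thm:main}(a) and~\ref{thm:lower} determine the optimal rate up to a constant factor. For $\omega=1/3$ and chains of bounded degree with a junction, it is $\Theta(1)$ sweeps per bit from almost every initial vector.

\begin{prop}\label{prop:necessary}
Let $0<\omega\le1$ and $0<q<1$.
\begin{enumerate}
\item[(a)] If $P$ is a birth--death chain with $P_{k,k+1},P_{k+1,k}\le q$ for some $k$, and $f$ is strictly increasing, then $\liminf_j\tau(f,j)/j\ge1/\log_2\frac1{1-q}$.
\item[(b)] If $V$ splits into two nonempty parts such that $P^*$ changes part with probability at most $q$ from every state, then $\tau(f,1)\ge1/(2q)$ for the indicator $f$ of one part.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Updates keep $f$ nondecreasing. Each of them therefore leaves at least a fraction $1-q$ of $f_{k+1}-f_k$, and this difference is at most $\osc f$.

(b) Consider the minimum of $f$ on the chosen part minus its maximum on the other part. It starts at $1$, drops by at most $q$ per update, and is at most $\osc f$.
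\end{proof}

Letting $q\to0$ with $n$ fixed shows that Theorem~\ref{thm:main}(a) fails without the junction, and that $T_0$ cannot be bounded in terms of $n$ alone.

\begin{remark}
Cash of both signs is essential. In the Gauss--Southwell method for PageRank with a nonnegative residual and teleportation probability $\alpha$, a transaction removes at most a fraction $\alpha$ of the total residual. Every order then needs $\Omega(1/\alpha)$ transactions per bit as $\alpha\to0$, in contrast to the rate in Theorem~\ref{thm:start}.
\end{remark}

\section{Conclusion and Further Research}

A bottleneck can make the first bit of accuracy expensive for RLGL. Under the conditions above, a good schedule pays this price only once, and each further bit costs a bounded number of sweeps. The dependence on the Poincar\'e constant in earlier rate bounds is therefore not forced by the RLGL update.

Several questions remain. We have not treated full steps on irreversible chains, and we have no explicit bound on the transient without auxiliary states. For periodic schedules there is a gap between Theorem~\ref{thm:periodic} and the lower bound of Theorem~\ref{thm:lower}. Finally, our rules read the error, while the algorithm observes only the cash. It would be of practical interest to know how much of the gain survives when the veto is based on a cheap estimate of the error.

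\begin{thebibliography}{99}
\bibitem{ABG} M.~Anholcer, B.~Bosek and J.~Grytczuk. Majority choosability of digraphs. arXiv:1608.06912, 2016.
\bibitem{RLGL} K.~Avrachenkov, P.~Brown and N.~Litvak. Red Light Green Light method for solving large Markov chains. \emph{J. Sci. Comput.} 93, 2022. arXiv:2008.02710.
\bibitem{AGL} K.~Avrachenkov, L.~Gregoris and N.~Litvak. Computing stationary distribution via Dirichlet-energy minimization by coordinate descent. arXiv:2603.06391, 2026.
\bibitem{CF} P.~Cartier and D.~Foata. \emph{Probl\`emes combinatoires de commutation et r\'earrangements}. Lecture Notes in Mathematics 85, Springer, 1969.
\bibitem{CHJ} P.-Y.~Chevalier, J.~M.~Hendrickx and R.~M.~Jungers. Efficient algorithms for the consensus decision problem. \emph{SIAM J. Control Optim.} 53, 2015.
\bibitem{Cohen} M.~B.~Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Rao, A.~Sidford and A.~Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. arXiv:1611.00755, 2016.
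\bibitem{DJM} C.~P.~Dettmann, R.~M.~Jungers and P.~Mason. Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems. arXiv:2002.10369, 2020.
\bibitem{FS} A.~Frommer and D.~B.~Szyld. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. arXiv:2209.03757, 2022.
\bibitem{GKP} A.~Gir\~ao, T.~Kittipassorn and K.~Popielarz. Generalised majority colourings of digraphs. arXiv:1701.03780, 2017.
\bibitem{JM} R.~M.~Jungers and P.~Mason. On feedback stabilization of linear switched systems via switching signal control. \emph{SIAM J. Control Optim.} 55:1179--1198, 2017.
\bibitem{Nutini} J.~Nutini, M.~Schmidt, I.~Laradji, M.~Friedlander and H.~Koepke. Coordinate descent converges faster with the Gauss--Southwell rule than random selection. \emph{ICML}, 2015.
\bibitem{OZ} P.~Oswald and W.~Zhou. Random reordering in SOR-type methods. \emph{Numer. Math.} 135, 2017.
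\bibitem{SOGY} T.~Shinbrot, E.~Ott, C.~Grebogi and J.~A.~Yorke. Using chaos to direct trajectories to targets. \emph{Phys. Rev. Lett.} 65:3215--3218, 1990.
\bibitem{Varga} R.~S.~Varga. Orderings of the successive overrelaxation scheme. \emph{Pacific J. Math.} 9:925--939, 1959.
\bibitem{Young} D.~Young. Iterative methods for solving partial difference equations of elliptic type. \emph{Trans. Amer. Math. Soc.} 76:92--111, 1954.
\end{thebibliography}

\section*{Appendix}

The proof of Lemma~\ref{lem:tuning} borrows an idea from the control of chaos \cite{SOGY}: an expanding map can be steered by very small perturbations applied early enough. Here the map acts on the ratio $A/B$, and the perturbations come from stopping a relaxation before it has converged.

\begin{proof}[Proof of Lemma~\ref{lem:tuning}]
Let $\mathcal K=\{(A,B)\in\R^2:F(A,B)\in\Cl_Z(f)\}$. This set is closed and invariant under positive scaling. Relaxing $U$ shows that it contains $(A_0,B_0)=(f_a,-f_b)$.

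\emph{Step 1: two basic moves.} Put
\[
\alpha=(Mh^a)_a,\quad\beta=(Mh^b)_a,\quad\gamma=(Mh^a)_b,\quad\delta=(Mh^b)_b .
\]
All four are positive, because of the two-way transitions with $w$. Since $h^a+h^b\le1$, we have $\alpha,\delta<1$. Updating $a$ or $b$ and then relaxing $U$ shows that $\mathcal K$ is invariant under the linear maps
\[
L_a(A,B)=(\alpha A-\beta B,\ B),\qquad L_b(A,B)=(A,\ \delta B-\gamma A).
\]

We claim that $\alpha\delta>\beta\gamma$. In case (a) this holds because $\alpha,\delta\ge2/3$ and $\beta,\gamma\le1/3$. In case (b), all neighbours of $a$ and $b$ lie in $U$. Let $p^a=(P_{ia})_{i\in U}$, define $p^b$ likewise, and let $\Gamma=(I-P_{UU})^{-1}$. This operator is self-adjoint and positive definite in $L^2(\pi)$, and $h^a=\Gamma p^a$, $h^b=\Gamma p^b$ on $U$. By reversibility,
\[
\pi_a\alpha=\langle p^a,\Gamma p^a\rangle,\qquad
\pi_b\delta=\langle p^b,\Gamma p^b\rangle,\qquad
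\pi_a\beta=\pi_b\gamma=\langle p^a,\Gamma p^b\rangle .
\]
The vectors $p^a,p^b$ are not proportional, since rows $a$ and $b$ of $P$ differ. The strict Cauchy--Schwarz inequality proves the claim.

\emph{Step 2: small perturbations.} Let $h^w$ equal $1$ at $w$, vanish outside $U$, and satisfy $h^w=Mh^w$ on $U\setminus\{w\}$. Put $\zeta=(Mh^w)_w$. Then $\zeta<1$, because $M_{wa}>0$. Also $\zeta>0$: in case (a) because $M_{ww}>0$, and in case (b) because the third state of $J$ lies in $U$.

Start from $F(A,B)$ and write $A'=\alpha A-\beta B$. Update $a$ and relax $U\setminus\{w\}$. This gives
\[
F(A',B)+(A-A')\,h^a_w\,h^w .
\]
Updating $w$ and relaxing $U\setminus\{w\}$ multiplies the second term by $\zeta$. Do this $k$ times, then update $b$ and relax $U$. We find that $\mathcal K$ is invariant under
\begin{equation}\label{eq:perturbed}
(A,B)\mapsto L_bL_a(A,B)-\bigl(0,\ \kappa\zeta^k(A-A')\bigr),\qquad k\ge0,
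\end{equation}
where $\kappa=h^a_w(Mh^w)_b>0$.

\emph{Step 3: an expanding orbit.} Fix $\bar\rho\in(\beta/\alpha,\delta/\gamma)$. Define $(A_t,B_t)$ by applying $L_a$ when $\rho_t=A_t/B_t\ge\bar\rho$, and $L_b$ otherwise. Both coordinates stay positive. The ratio evolves by the increasing maps
\[
\varphi_a(\rho)=\alpha\rho-\beta\le\alpha\rho,\qquad
\varphi_b(\rho)=\frac\rho{\delta-\gamma\rho}\ge\frac\rho\delta .
\]
Hence $L_a$ is followed by $L_b$ infinitely often. From the first such time on, $\rho_t$ stays in $[\rho_-,\rho_+]=[\varphi_a(\bar\rho),\varphi_b(\bar\rho)]$.

Consider a displacement $(y_1,-y_2)$ with $y_1,y_2\ge0$, and define its \emph{size} at time $t$ as $y_1/A_t+y_2/B_t$. Both moves preserve displacements of this form. A direct calculation shows that they multiply the size by $\alpha\rho_t/(\alpha\rho_t-\beta)$ and $\delta/(\delta-\gamma\rho_t)$, respectively. These factors exceed $1$ by a fixed amount on $[\rho_-,\rho_+]$. So the size of any nonzero displacement tends to infinity along the orbit.

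\emph{Step 4: reaching a target.} Fix $\rho^*>\rho_+$ and $\eta>0$. Put $K_0=\rho^*/\rho_-$ and $R=\lceil2K_0/(\zeta\eta)\rceil$. Select $R$ occurrences of $L_a$ followed by $L_b$, and a later time $T$. At each occurrence $A-A'>0$.

For large $T$, we can choose $k_1,\dots,k_R$ so that the displacement in \eqref{eq:perturbed}, created on the reference orbit at the $i$th occurrence with $k=k_i$, has size in $[\zeta\eta,\eta]$ at time $T$. By Step 3, every $k_i$ tends to infinity with $T$.

For $0\le i\le R$, use the perturbed move at the first $i$ occurrences only. By linearity, the point at time $T$ is $(A_T,B_T)$ plus the sum of $i$ displacements. Each differs from the planned one only through the factor $A-A'$, which is now evaluated after the earlier perturbations. As $T\to\infty$, this factor converges to its reference value. For large $T$ we therefore obtain points
\[
\bigl(A_T(1+X_i),\ B_T(1-Y_i)\bigr)\in\mathcal K,\qquad0\le i\le R,
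\]
where $X_0=Y_0=0$, both sequences are nondecreasing, and the increments of $X_i+Y_i$ lie in $[\zeta\eta/2,\,2\eta]$.

Let $K=\rho^*/\rho_T\in(1,K_0]$. The quantity $(1+X_i)-K(1-Y_i)$ starts at $1-K<0$, and its increments lie in $[\zeta\eta/2,\,2\eta K_0]$. It is nonnegative at $i=R$. At the last index where it is negative, we have $1-Y_i>1/K_0$ and
\[
0<\rho^*-\rho_T\,\frac{1+X_i}{1-Y_i}\le2\eta K_0^2\rho_+ .
\]
Letting $\eta\to0$ gives $(\rho^*,1)\in\mathcal K$.

Thus $\mathcal K$ contains every positive pair with ratio above $\rho_+$. The iterates of $\varphi_a^{-1}(\rho)=(\rho+\beta)/\alpha$ tend to infinity from any $\rho>0$. Every positive pair is therefore the image of such a pair under a power of $L_a$, and so belongs to $\mathcal K$.
\end{proof}

\end{document}
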